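# Repeated Clustering Modification: A Dichotomy for the Total Number of Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a clustering is repaired many times, as new requirements come in. Each repair may be as small as possible, and yet the same instances may be moved again and again. We study the total number of moves. The number of clusters is fixed, and the feedback comes from a fixed finite constraint language that includes must-link constraints and pins. The feedback accumulates, stays satisfiable, and does not depend on the algorithm's random choices.

We prove a dichotomy. If the language has bounded width, meaning that local propagation decides satisfiability, then an efficient randomized algorithm satisfies all feedback in every round with $O(n\log^4 n)$ expected moves in total on $n$ instances, however many rounds there are. For every other language $\Omega(n^2)$ moves are needed, even with unlimited computation.

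We prove more for languages with a majority polymorphism, which include 2-SAT and all diameter and split feedback on two clusters. There the expected total is within a factor $O(\log^4 n)$ of a single minimal modification made with all feedback known in advance. Repeating the minimal modification in each round can lose a factor $\Omega(n)$.

## Introduction

Consider a school that has divided its pupils into $k$ classes. In the first week the age range of one class must be narrowed. In the second, two classes must be set further apart in reading level. Each requirement stays in force, and each transfer disrupts a pupil's year. Kuo et al. (2017) proposed minimal clustering modification (MCM) for this kind of feedback: find the nearest clustering that satisfies it. MCM makes one repair small, but the school cares about the number of transfers over the whole year.

We write a clustering of the instances $V=\{1,\dots,n\}$ as a list $\Pi\in[k]^V$. As in MCM, $d(\Pi,\Pi')$ is the number of instances whose labels differ. A *feedback language* $\Gamma$ is a finite set of relations on $[k]$, and a constraint applies one of them to the labels of some instances.

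**Problem 1. Repeated Clustering Modification.**

*Input:* An initial clustering $\Pi_0=\Pi$ and a *session* of $R$ rounds, each of which adds constraints over $\Gamma$. The set $S_\tau$ of clusterings that satisfy all constraints of rounds $1,\dots,\tau$ is nonempty.

*Output:* After each round $\tau$, and before the next is revealed, a clustering $\Pi_\tau$:

$$\text{minimize }\ \sum_{\tau=1}^{R} d(\Pi_{\tau-1},\Pi_\tau)\qquad\text{subject to }\ \Pi_\tau\in S_\tau .$$

We call the sum the *cost*. With hindsight the best cost is $\mathrm{OPT}=\min_{\sigma\in S_R}d(\Pi,\sigma)\le n$, the MCM optimum for all the feedback together.

We use the standard oblivious model: the session is unknown to the algorithm but fixed before its coins are tossed. This covers, for example, any schedule for tightening a summary. Constants may depend on $k$ and $\Gamma$.

Our contributions are as follows.

- We determine the worst-case expected cost, up to logarithmic factors, for every language containing must-link constraints and pins. It is $O(n\log^4 n)$ under bounded width and $\Theta(n^2)$ otherwise.
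- We give an algorithm of expected cost $O(\mathrm{OPT}\cdot\log^4 n)$ for every language with a majority polymorphism.
- We apply these results to diameter and split feedback, and show that repeating MCM can cost $\Omega(n^2)$ with only two clusters.

We first review related work and the types of feedback covered. We then state the theorems and describe the algorithms. The lemmas and lower bounds are proved in the Appendix.

## Related Work

**Minimal Modification.** Kuo et al. (2017) formulate a single repair as a constraint program and prove that its feasibility is NP-complete. Beauchamp et al. (2023) apply minimal modification incrementally. Reusing a solution after constraints change is an old theme in constraint programming (Verfaillie and Schiex 1994; El Sakkout and Wallace 2000). Behrisch et al. (2015) classify the single repair for Boolean languages. These works address one repair at a time, whereas we bound a whole session.

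**Algorithms with Recourse.** The closest earlier results maintain a 2-coloring of a growing bipartite graph with logarithmic overhead (Bosek et al. 2020; Azar et al. 2022). This is Problem 1 with two clusters and cannot-link constraints. Those algorithms are deterministic, and they rely on each connected component having only two solutions.

Bhattacharya et al. (2023) maintain fractional solutions of packing and covering constraints, with the packing constraints slightly violated. Haeupler et al. (2026) and Ghaffari and Peng (2026) maintain exact solutions under Lovász Local Lemma conditions, with bounds per update. Wang and Yoshida (2026) classify Boolean languages by a different stability measure, the sensitivity to deleting a constraint. They too use exponential random variables for 2-SAT and codes for lower bounds. We know of no earlier near-linear bound for Problem 1, even for 2-SAT.

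**Bounded Width.** This class was introduced by Feder and Vardi (1998) and characterized by Barto and Kozik (2014) and by Bulatov. It is also the class of robustly solvable languages, unless P = NP (Barto and Kozik 2016). Our dichotomy gives it another characterization, with no complexity assumption.

We borrow several tools. Stable subalgebras, and their use for extracting solutions from preference orders on subsets, are from Brady (2022), who builds on Zhuk (2021). Random ranks on a reachability relation are from Cohen (1997). Our weights are a regularized form of matrix scaling (Sinkhorn and Knopp 1967). Bounding recourse through balanced fractional loads is in the spirit of Bernstein, Holm, and Rotenberg (2019).

## Types of Feedback

We assume that $\Gamma$ contains equality (*must-link*) and all singletons (*pins*, which place an instance in a named cluster). Clusters may be empty unless a pin prevents it. Two kinds of summary feedback from MCM become binary constraints.

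- **Diameters.** Suppose the diameter of cluster $c$ on a feature is bounded by $\delta$. Then two instances more than $\delta$ apart on that feature may not both have label $c$.
- **Splits.** Suppose clusters $c$ and $c'$ must be at least $\delta$ apart on a feature. Then two instances less than $\delta$ apart may not have labels $c$ and $c'$.

Size and balance constraints have unbounded arity and are not covered.

A language has **bounded width** if some fixed level of local consistency decides whether any set of its constraints is satisfiable. Satisfiability is then decidable in polynomial time. Examples are 2-SAT and Horn rules such as "if $i$ and $j$ are in cluster 1, so is $l$". Cannot-link constraints with $k\ge3$ do not have bounded width (Feder and Vardi 1998).

A **polymorphism** of $\Gamma$ is an operation on $[k]$ that, applied coordinatewise, preserves every relation of $\Gamma$. It therefore preserves every $S_\tau$. A ternary operation $f$ is a **majority** operation if $f(x,x,y)=f(x,y,x)=f(y,x,x)=x$. A language with a majority polymorphism has bounded width (Feder and Vardi 1998).

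## Complexity of Repeated Modification

All statements refer to Problem 1 in the oblivious model, with $k\ge2$ and $\Gamma$ fixed.

**The dichotomy.** The first theorem shows that no language has a cost strictly between near-linear and quadratic.

**Theorem (1).** *Let $\Gamma$ contain equality and all singletons.*

*(a) If $\Gamma$ has bounded width, there is a randomized algorithm, taking expected polynomial time per round, whose expected cost on every session is $O(n\log^4 n)$.*

*(b) Otherwise every randomized algorithm, whatever its running time, has expected cost $\Omega(n^2)$ on some session. With unlimited time, $O(n^2)$ is achievable for every $\Gamma$.*

**Comparison with hindsight.** When a short repair exists, we would like the whole session to be nearly as cheap.

**Theorem (2).** *If $\Gamma$ has a majority polymorphism, there is a randomized algorithm, taking expected polynomial time per round, whose expected cost on every session is $O(\mathrm{OPT}\cdot\log^4 n)$.*

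One logarithm is needed in both upper bounds, by the known argument for 2-coloring. Let $k=2$, and merge equal blocks of instances along a balanced binary tree. Each merge uses a must-link or a cannot-link, chosen by a fair coin. With probability $1/2$ it forces a whole block to move, so the expected cost is $\Omega(n\log n)$.

**Diameters and splits.** For the summary feedback of MCM we obtain the following.

**Theorem (3).** *Allow any number of features.*

*(a) Theorem (2) applies to diameter and split feedback in each of these cases:*

- *There are two clusters.*
- *The clusters are the nodes of a fixed tree, the split required on each feature is a nondecreasing function of tree distance, and only leaves have diameter bounds.*
- *One fixed cluster takes part in no diameter or split bound.*

*(b) For $k\ge3$, unrestricted diameter feedback forces expected cost $\Omega(n^2)$ on every algorithm.*

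*(c) For $k=2$ there are sessions of diameter feedback in which the minimal modification is unique in every round, and always making it costs $\Omega(n^2)$.*

## A Ranking Formulation

The algorithm ranks simple statements about instances, and each instance reads its label from the ranking by a local rule. We show that the rule always gives a solution, and that the part of the ranking seen by an instance rarely changes on average.

### Statements and Stable Sets

Fix a round and write $S=S_\tau$. For $Z\subseteq S$ let $\mathrm{pr}_iZ=\{\sigma[i]:\sigma\in Z\}$, and let $D_i=\mathrm{pr}_iS$.

A *statement* is a pair $a=(i,E)$ with $\emptyset\ne E\subseteq[k]$. Put $S[a]=\{\sigma\in S:\sigma[i]\in E\}$. The statement is *live* if $S[a]\neq\emptyset$. For live statements, write $a\to b$ if $S[a]\subseteq S[b]$.

Under bounded width these notions are computable in polynomial time, by testing satisfiability with two pins added. As rounds pass, statements can die, and the relation $\to$ among the survivors can only grow.

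**Fact 1** (Brady 2022, Section 3.15). *Let $\Gamma$ have bounded width and contain all singletons. There is an algebra $\mathbf A$ on $[k]$, whose operations are polymorphisms of $\Gamma$, and a reflexive, transitive relation "is a stable subalgebra of" on the nonempty finite algebras in the variety generated by $\mathbf A$, with these properties.*

1. *Images and preimages of stable subalgebras under surjective homomorphisms are stable.*
2. *If two stable subalgebras of an algebra intersect, their intersection is stable in each.*
3. *Three pairwise intersecting stable subalgebras of an algebra have a common element.*
4. *Every algebra with more than one element has a proper stable subalgebra.*

The set $S$ is a subalgebra of $\mathbf A^V$, and $\mathrm{pr}_i$ is a homomorphism from $S$ onto $D_i$. We use three consequences.

- **(P1)** If $E$ is stable in $D_i$, then $S[(i,E)]$ is stable in $S$. If $Z$ is stable in $S$, then $\mathrm{pr}_iZ$ is stable in $D_i$.
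- **(P2)** A family of pairwise intersecting stable subsets of $S$, or of $D_i$, has a nonempty stable intersection.
- **(P3)** Every stable subset of $D_i$ contains a singleton that is stable in $D_i$.

Property (P2) follows from items 2 and 3 by repeatedly replacing two sets by their intersection. Property (P3) follows from item 4 and transitivity. The stable subsets of $D_i$ depend only on the set $D_i$, so they form a finite table fixed by $\Gamma$.

For a majority polymorphism $f$, Fact 1 is not needed. Call a nonempty subset of $S$ or $D_i$ stable if it contains $f(x,y,z)$ whenever it contains two of the three arguments. Then (P1) is immediate, every singleton is stable, and nonempty intersections of stable sets are stable. If three stable sets meet pairwise, applying $f$ to the three witnesses gives a common element. This proves (P2) and (P3).

### From a Ranking to a Clustering

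Let $Z_1,\dots,Z_m$ be any nonempty subsets of $S$, called *probes*. Each instance $i$ keeps a candidate set $B_i$, initially $D_i$. At step $j$ it does the following.

1. It is *offered* every stable subset of $D_i$ that contains $\mathrm{pr}_iZ_j$.
2. It *accepts* those offered sets that meet the current $B_i$.
3. It intersects $B_i$ with all the accepted sets.

The probes may contradict one another, and the instances do not communicate. Their choices are nevertheless consistent.

**Lemma 1.**

*(a) After every step, some $\sigma\in S$ has $\sigma[i]\in B_i$ for all $i$.*

*(b) If for each $v\in D_i$ some probe has $\mathrm{pr}_iZ_j=\{v\}$, then $B_i$ ends as a singleton.*

*(c) From any step onward, the final $B_i$ is determined by $D_i$, the current $B_i$, and the order (with ties) in which the stable sets are next offered to $i$.*

### Keeping the Ranking Steady

By part (c), an instance needs to know only the earliest statement that implies each of its own statements. A fixed uniformly random ranking does not keep this information steady. A statement can come to imply many others, change all their labels, and then die. The next lemma avoids this by delaying statements that have too much influence.

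**Lemma 2.** *Let $G_0,G_1,\dots$ be a fixed sequence of digraphs, revealed online. The graph $G_0$ has $N$ vertices, each with a loop and no other arc. Each $G_\tau$ arises from $G_{\tau-1}$ by deleting vertices and then adding arcs. Given a bound $M\ge\max(N,4)$, one can assign random, almost surely distinct times $t_\tau(a)$ to the vertices of $G_\tau$ with the following property. Let*

$$T_\tau(b)=\min\{t_\tau(a): a\to b\text{ in }G_\tau\}.$$

*Then the expected number of pairs $(\tau,b)$ with $b\in G_\tau$ and $T_\tau(b)\neq T_{\tau-1}(b)$ is $O(N\log^4M)$.*

*The vertices can be sorted by time in expected polynomial time per round. A vertex need not be known to the algorithm before it is deleted or gets a non-loop arc.*

**Proof of Theorem (1)(a).** For $\tau\ge1$ let $G_\tau$ be the relation $\to$ on the live statements. Apply Lemma 2 with $M=2^kn$.

In each round, use as probes the sets $S[a]$ for live $a$, in increasing order of time. These include $S[(i,\{v\})]$ for every $v\in D_i$. By Lemma 1(a) and (b), the candidate sets end as singletons that form a solution. Output it as $\Pi_\tau$.

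For nonempty $E\subseteq D_i$ we have $\mathrm{pr}_iS[a]\subseteq E$ exactly when $a\to(i,E)$. So a stable set $E$ is first offered to $i$ at time $T_\tau(i,E)$. By Lemma 1(c), instance $i$ can move in a round $\tau\ge2$ only if $D_i$ changes or one of these numbers changes.

The first round costs at most $n$. Each $D_i$ changes at most $k-1$ times. By Lemma 2, the remaining moves number $O(n\log^4n)$ in expectation. ∎

### Staying Close to the Initial Clustering

For Theorem (2) we begin with a probe that holds most instances in place. For $P\subseteq V$, let $S[P]$ be the set of solutions that agree with $\Pi$ on $P$.

**Lemma 3.** *Let $\Gamma$ have a majority polymorphism. One can maintain, online and in expected polynomial time per round, a growing set $H\subseteq V$ determined by the session and $\Pi$ alone, and a random set $P\supseteq V\setminus H$, such that:*

*(a) $S[P]\ne\emptyset$ in every round;*

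*(b) $|H|\le4\,\mathrm{OPT}$;*

*(c) the expected total number of changes to the sets $\mathrm{pr}_iS[P]$, counted from the round after $i$ enters $H$, is $O(\mathrm{OPT}\cdot\log^3n)$.*

*The sets $\mathrm{pr}_iS[P]$ are computable in polynomial time.*

**Proof of Theorem (2).** Use the stable sets defined by the majority operation. Apply Lemma 2, with $M=2^kn$, to the statements of the instances that ever enter $H$. A statement stays an isolated vertex until its instance enters $H$. After that it is deleted if dead, and otherwise has its arcs to and from the other live statements about $H$. This sequence of graphs is deterministic, and $N=O(\mathrm{OPT})$.

The first probe is $S[P]$. It is followed by the sets $S[a]$, for live statements $a$ about instances of $H$, in order of time.

The set $S[P]$ is a nonempty intersection of stable sets, so $\mathrm{pr}_iS[P]$ is stable. Hence $B_i=\mathrm{pr}_iS[P]$ after the first step. For $i\notin H$ this is $\{\Pi[i]\}$, so $i$ does not move. For $i\in H$, Lemma 1(b) applies. By Lemma 1(a) we obtain a solution.

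By Lemma 1(c), an instance moves only when it enters $H$, or when $D_i$, $\mathrm{pr}_iS[P]$ or some $T_\tau(i,E)$ changes. By Lemmas 2 and 3, these events number $O(\mathrm{OPT}\cdot\log^4n)$ in expectation. ∎

## Conclusions and Future Work

For a fixed finite language with must-link constraints and pins, an oblivious stream of feedback can be absorbed with polylogarithmically many moves per instance, on average, exactly when local propagation decides the language. With a majority polymorphism, the expected cost is also within a polylogarithmic factor of the best repair in hindsight. Making the smallest repair in each round gives neither guarantee.

Three questions remain open. Our upper bounds do not cover a user who adapts the feedback to the algorithm's random outputs, and a deterministic algorithm would remove this restriction. We do not know whether Theorem (2) extends to near-unanimity polymorphisms of higher arity. Finally, the right power of the logarithm for two clusters lies between one and four.

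## Appendix

### Proof of Lemma 1

Let $B_i^j$ be the candidate set after step $j$. Let $X_j=\{\sigma\in S:\sigma[i]\in B_i^j\text{ for all }i\}$.

**(a)** We prove two claims by induction on $j$.

- (I) $X_j$ is nonempty and stable in $S$.
- (II) If $E$ is stable in $D_i$ and meets $B_i^j$, then $S[(i,E)]$ meets $X_j$.

Both hold for $j=0$. Assume they hold for $j-1$. Let $\mathcal W$ consist of the sets $S[(i,E)]$ such that $i$ accepts $E$ at step $j$. Then $X_j=X_{j-1}\cap\bigcap\mathcal W$.

The members of $\mathcal W$ are stable by (P1). They meet one another because they all contain $Z_j$. Each meets $X_{j-1}$ by (II). So (P2) gives (I) for $j$.

Now let $E$ be stable in $D_i$ and meet $B_i^j$. Take any $W\in\mathcal W$. The set $\mathrm{pr}_iW$ is stable and contains $\mathrm{pr}_iZ_j$. It meets $B_i^{j-1}$, because $W$ meets $X_{j-1}$. So $i$ accepts $\mathrm{pr}_iW$ at step $j$, and $B_i^j\subseteq\mathrm{pr}_iW$. It follows that $E$ meets $\mathrm{pr}_iW$, that is, $S[(i,E)]$ meets $W$.

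The set $S[(i,E)]$ also meets $X_{j-1}$, by (II) for $j-1$. Applying (P2) to $\mathcal W\cup\{X_{j-1},S[(i,E)]\}$ gives (II) for $j$.

**(b)** The final $B_i$ is a nonempty intersection of stable sets, so it is stable. By (P3) it contains a stable singleton $\{v\}$. This singleton was offered at some step, and it met the candidate set at that step. It was therefore accepted, and $B_i=\{v\}$.

**(c)** Candidate sets only shrink. So a rejected set is rejected again if it is offered later, and accepting a set a second time has no effect. Only the next offer of each set matters. ∎

### Proof of Lemma 2

Put $\Lambda=\ln M\cdot\log_2M$. Let $G$ be a digraph with all loops and at most $N$ vertices. For a real vector $y$ on its vertices, define

$$F_b(y)=\sum_{a\to b}e^{-y_a},\qquad s_{ab}(y)=\frac{e^{-y_a}}{F_b(y)},\qquad \ell_a(y)=\sum_{b:\,a\to b}s_{ab}(y).$$

We call $s_{ab}$ the *share* of $a$ in $b$, and $\ell_a$ the *load* of $a$. The shares in each $b$ sum to 1. Consider

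$$\Phi_G(y)=\sum_b\ln F_b(y)+\frac1{2\Lambda}\sum_ay_a^2 .$$

This function is strongly convex, and $\partial_a\Phi_G=y_a/\Lambda-\ell_a$. Let $y^G$ be its minimizer and $\varphi(G)$ its minimum. Then

$$y^G_a=\Lambda\,\ell_a(y^G)\ge0 .$$

**Step 1: loads at $y^G$ are less than 6.** Let $A(s)=\{a:y_a^G\ge s\}$ and $h=3\ln M$. If $b\notin A(s-h)$, the loop at $b$ shows that each $a\in A(s)$ has share at most $M^{-3}$ in $b$. Hence

$$\frac s\Lambda|A(s)|\le\sum_{a\in A(s)}\ell_a\le|A(s-h)|+|A(s)|\,NM^{-3}.$$

For $s\ge3\Lambda$ this gives $|A(s-h)|\ge2|A(s)|$.

Note that $6\Lambda=3\Lambda+h\log_2M$. If $A(6\Lambda)$ were nonempty, we could double $\lfloor\log_2M\rfloor+1$ times and obtain more than $M$ vertices. So $y_a^G<6\Lambda$ and $\ell_a(y^G)<6$ for all $a$. Since $\ln F_b\ge-y_b$, we also get

$$-6\Lambda N\le\varphi(G)\le\Phi_G(0)\le N\ln M.\tag{1}$$

**Step 2: an $\ell_1$ bound.** For every $y$,

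$$\|y-y^G\|_1\le\Lambda\,\|\nabla\Phi_G(y)\|_1.\tag{2}$$

To see this, let $Q=\{a:y_a>y_a^G\}$. In passing from $y^G$ to $y$, the weights $e^{-y_a}$ fall on $Q$ and do not fall elsewhere. So the total share of $Q$ in each vertex does not rise. Therefore

$$\sum_{a\in Q}\partial_a\Phi_G(y)\ge\frac1\Lambda\sum_{a\in Q}(y_a-y_a^G).$$

The symmetric inequality holds on $\{a:y_a<y_a^G\}$. Together they give (2).

**Step 3: adding arcs.** Let $G'$ arise from $G$ by adding arcs, and let $y=y^{G'}$. Write $F'$ for the sums in $G'$. The total share of the new arcs in $b$ is $\nu_b=1-F_b(y)/F'_b(y)$. Since $\nu_b\le\ln(F'_b(y)/F_b(y))$,

$$\sum_b\nu_b\le\Phi_{G'}(y)-\Phi_G(y)\le\varphi(G')-\varphi(G).\tag{3}$$

Removing the new arcs changes the shares in $b$ by $2\nu_b$ in total. As $\nabla\Phi_{G'}(y)=0$, we have $\|\nabla\Phi_G(y)\|_1\le2\sum_b\nu_b$. By (2) and (3),

$$\|y^{G'}-y^G\|_1\le2\Lambda\big(\varphi(G')-\varphi(G)\big).$$

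**Step 4: deleting a vertex.** Let $G'=G-a$. Keep the other coordinates of $y^G$ fixed. The loads of the other vertices lose at most 1 in total, namely their shares in $a$. They gain at most $\ell_a<6$ in total. By (2), the minimizer moves by at most $7\Lambda$ on these vertices.

Next, extend $y^{G'}$ to $G$ by setting $y_a=6\Lambda+\ln M\le7\Lambda$. By Step 1, each $F_b$ with $b\neq a$ grows by a factor of at most $1+1/M$. Also $\ln F_a\le\ln M$, and the new quadratic term is at most $25\Lambda$. Hence

$$\varphi(G)\le\varphi(G')+27\Lambda .$$

**Step 5: total movement.** In each round, perform the deletions one at a time and then add the arcs. Let $I$ be the total increase of $\varphi$ over all arc additions. There are at most $N$ deletions, so Step 4 and (1) give

$$I\le N\ln M+6\Lambda N+27\Lambda N=O(\Lambda N).$$

The total $\ell_1$ movement of the minimizer is therefore at most $2\Lambda I+7\Lambda N=O(\Lambda^2N)$.

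**Step 6: the times.** Store a number $z_a$ for each vertex, initially $z_a=y_a^{G_0}=\Lambda$. After each round, deterministically compute a vector $\hat y$ within $1/4$ of $y^{G_\tau}$ in every coordinate. Gradient descent does this in polynomial time, since $\Phi$ is $(1/\Lambda)$-strongly convex and has Hessian norm $O(M)$.

If $|\hat y_a-z_a|>1$, *refresh* $a$ by setting $z_a=\hat y_a$. Then $|z_a-y_a^{G_\tau}|\le5/4$ always holds. Each refresh of $a$ requires $y_a$ to have moved by at least $1/2$ since the previous one, or since the start. So there are $O(\Lambda^2N)$ refreshes. An isolated vertex keeps the value $\Lambda$ and affects no other vertex, so it need not be known.

Draw independent exponential variables $\xi_a$ of mean 1, once, and put $t_\tau(a)=\xi_ae^{z_a}$. Generating their bits on demand allows sorting in expected polynomial time. The numbers $z_a$ are determined by the graphs alone. Therefore an in-neighbor $a$ attains $T_\tau(b)$ with probability

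$$s_{ab}(z)\le e^{5/2}s_{ab}(y^{G_\tau}).\tag{4}$$

If $T_\tau(b)\ne T_{\tau-1}(b)$, then one of the following holds in round $\tau$.

- The vertex attaining $T_{\tau-1}(b)$ is deleted or refreshed.
- The vertex attaining $T_\tau(b)$ is refreshed.
- The vertex attaining $T_\tau(b)$ is joined to $b$ by a new arc.

Indeed, otherwise each of the two minimizers is available, with the same time, in the other round.

Sum (4) over $b$. By Step 1, the first two cases contribute $O(1)$ in expectation for each deletion or refresh. By (3), the third contributes at most $e^{5/2}I$ over all rounds. The total is $O(\Lambda^2N)=O(N\log^4M)$. ∎

### Proof of Lemma 3

Say that a solution *keeps* $p$ if it gives $p$ the label $\Pi[p]$. Let

$$J=\lceil\log_2(2kn)\rceil,\qquad L=4kJ(1+\ln n).$$

We maintain sets $K\subseteq H$, initially empty, and rates $q_p$, initially 1.

A *row* is a pair $r=(i,v)$ with $i\in H$ and $v\in[k]$. An instance $p$ *excludes* $r$ if no solution keeps $p$ and gives $i$ the label $v$. Once true, this stays true. Define

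$$F_r=1+\sum_{p\text{ excludes }r}q_p,\qquad \lambda_p=\sum_{r\text{ excluded by }p}\frac{q_p}{F_r}.$$

In each round, run two loops in order.

1. While there are $p,p'\notin K$, possibly equal, such that no solution keeps both, add them to $K$ and $H$ and set their rates to 0.
2. While some $p$ has $\lambda_p>L$, halve $q_p$ and add $p$ to $H$.

Since $\lambda_p\le knq_p$, each rate is halved at most $J$ times. Draw independent uniform $U_p\in[0,1)$, once, and let $P=\{p:U_p<q_p\}$. This set contains $V\setminus H$ and avoids $K$.

**(a)** Any two instances outside $K$ are kept by a common solution. By (P2), some solution keeps all of $P$.

**(b)** The sets $\{p,p'\}$ chosen in loop 1 are disjoint, and every member of $S_R$ moves an instance in each. So $|K|\le2\,\mathrm{OPT}$.

Now take $H$ and $K$ at the end of the session. Each $p\in H\setminus K$ has a last halving, which set its rate to its final value $2^{-j}$ for some $1\le j\le J$. Just before that halving, $\lambda_p>L$. We add up these values of $\lambda_p$ row by row.

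Fix a row $r$ and a level $j$. List the instances of $H\setminus K$ with final rate $2^{-j}$ that excluded $r$ at their last halving, in the order of those halvings. Just before the $m$-th of them is halved, the earlier ones still exclude $r$ and have rate $2^{-j}$. So $F_r\ge m2^{-j}$, and the term of $r$ in its load is at most $2/m$.

Each row therefore contributes at most $2J(1+\ln n)$ over all levels. There are $k|H|$ rows, so

$$L\,|H\setminus K|\le2kJ(1+\ln n)\,|H|=L|H|/2 .$$

Hence $|H|\le2|K|\le4\,\mathrm{OPT}$.

**(c)** Call a row *blocked* if some $p\in P$ excludes it. By (P2), for $i\in H$,

$$\mathrm{pr}_iS[P]=\{v\in D_i:(i,v)\text{ is not blocked}\}.$$

This formula also computes the set, and for $i\notin H$ the set is $\{\Pi[i]\}$. The sets $D_i$ with $i\in H$ change at most $k|H|$ times in total. It remains to count the changes in the status of rows.

Fix a round $\tau$ and a row $r$ that existed before it. Consider the excluders of $r$ and their rates at the end of round $\tau-1$. Let $\alpha$ be the total rate of those whose rate changes in round $\tau$, and $\beta$ the total rate of the others.

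For $r$ to become unblocked, the old set $P$ must contain an excluder of the first kind and none of the second. The rates are deterministic and the $U_p$ are independent. So this has probability at most

$$\min(1,\alpha)\,e^{-\beta}\le\frac{2\alpha}{(1+\alpha)(1+\beta)}\le\frac{2\alpha}{F_r},$$

with $F_r$ taken at the end of round $\tau-1$. All loads were at most $L$ at that time. Summing over rows gives at most $2L$ for each instance whose rate changes.

Only instances of $H$ change their rates, each in at most $J+1$ rounds. So the expected number of unblockings is at most $2L(J+1)|H|=O(\mathrm{OPT}\cdot\log^3n)$. Each row becomes blocked at most once more often than it becomes unblocked. ∎

### Proof of Theorem (1)(b)

We use two known facts.

**Fact 2** (Barto and Kozik 2016, Theorems 3.7 and 3.8). *Suppose $\Gamma$ contains all singletons and does not have bounded width. Then there are a nontrivial finite abelian group $\mathbb G$, a set $W\subseteq[k]$ and a surjection $\pi:W\to\mathbb G$ with the following property. The preimage under $\pi$ of every linear equation in three variables is defined by a conjunction of $\Gamma$-constraints with existentially quantified auxiliary variables, without using equality.*

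**Fact 3** (bipartite expanders; see Sipser and Spielman 1996). *There are constants $\delta\in(0,1)$ and $w$ such that, for every large even $m$, some $m/2$ subsets of $[m]$, each of size at most $w$, have the following property. Every nonempty set of at most $\delta m$ elements meets one of them in exactly one element.*

Let $C\subseteq\mathbb G^m$ consist of the vectors that sum to zero on each of these subsets. It is a subgroup with $|C|\ge|\mathbb G|^{m/2}$. By Fact 3, distinct members differ in more than $\delta m$ coordinates.

Split each sum into equations in three variables. By Fact 2, there are $\Gamma$-constraints on $O(m)$ instances, auxiliary ones included, saying that the labels of instances $1,\dots,m$ lie in $W$ and map under $\pi$ to a member of $C$. Given $n$, choose $m=\Theta(n)$ so that these instances fit. These constraints form round 1.

Fix a map $\rho:\mathbb G\to W$ with $\pi(\rho(x))=x$, and choose $g\in C$ uniformly. Round $j+1$ pins instance $j$ to $\rho(g_j)$. The session is satisfiable.

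Let $C_j$ be the group of $j$-th coordinates of those members of $C$ that vanish on the first $j-1$ coordinates. Since $|C|=\prod_j|C_j|$, at least $m/2$ of these groups are nontrivial. Given $g_1,\dots,g_{j-1}$ and the algorithm's coins, $g_j$ is uniform on a coset of $C_j$.

So when $C_j$ is nontrivial, the algorithm's current member of $C$ disagrees with $g_j$ with probability at least $1/2$. It must then change to another member, which moves more than $\delta m$ instances. The expected cost is at least $\delta m^2/4$, and some fixed $g$ attains this bound.

For the upper bound, order $[k]^V$ uniformly at random and always output the first member of $S_\tau$. In a round $\tau\ge2$, the output changes with probability

$$1-\frac{|S_\tau|}{|S_{\tau-1}|}\le\ln\frac{|S_{\tau-1}|}{|S_\tau|}.$$

The expected number of changes is thus at most $1+n\ln k$, and each costs at most $n$. ∎

### Proof of Theorem (3)

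**(a)** Two clusters form a tree whose nodes are both leaves, so the first case is part of the second.

For a tree, let $f$ be the median of three nodes. It is a majority operation, and it preserves equality and singletons. The median is a leaf $c$ only if at least two arguments equal $c$. If two triples both have median $c$, they therefore both have $c$ in some common position. So $f$ preserves the relation "not both $c$".

A split constraint has the form $\mathrm{dist}(x,y)\le r$. Let $(x_1,x_2,x_3)$ and $(y_1,y_2,y_3)$ have distinct medians $u$ and $u'$. At least two of the $x_j$ lie outside the branch at $u$ that contains $u'$. At least two of the $y_j$ lie outside the branch at $u'$ that contains $u$. For a common index $j$ we get $\mathrm{dist}(x_j,y_j)\ge\mathrm{dist}(u,u')$. So $f$ preserves split constraints.

In the third case, let $f$ be the majority operation that returns the unconstrained cluster on three distinct arguments. Any other output occurs at least twice among the arguments. The same common-position argument shows that $f$ preserves all diameter and split constraints.

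**(b)** Give the data one feature for each pair $\{i,j\}$, with value 0 on $i$, value 2 on $j$, and value 1 elsewhere. Bounding the diameter of cluster $c$ by 1 on this feature says exactly that $i$ and $j$ are not both in $c$. Imposing the bound on every cluster gives a cannot-link.

Take the random session from the proof of Theorem (1)(b) for cannot-link constraints with $k\ge3$, on $n$ instances. It uses only cannot-links and pins. Add $k$ groups of $n$ anchor instances, with cannot-links between all anchors of different groups. In any solution the groups occupy $k$ distinct clusters, one each, and so they define a renaming of the labels. Replace a pin to $c$ by cannot-links to one anchor of each group other than group $c$.

After renaming, every solution solves the original session. Whenever the represented member of $C$ changes, either the renaming changes and at least $n$ anchors move, or more than $\delta m$ original instances move. The expected cost remains $\Omega(n^2)$, on $(k+1)n$ instances.

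**(c)** Use the same features, with $k=2$. Let $c_j$ be 1 for odd $j$ and 2 for even $j$. There are $n=3m+4$ instances:

- $m$ *light* instances, all initially in cluster 1;
- pairs $b_j,\bar b_j$ for $j=1,\dots,m$, with $b_j$ initially in $c_j$ and $\bar b_j$ in the other cluster;
- four anchors, two in each cluster.

Round 1 adds a cannot-link within each pair, and between anchors in different clusters. Nothing moves. Then come $m$ phases. At the start of phase $j$, all light instances are in $c_j$, and each $b_{j'}$ with $j'<j$ has left $c_{j'}$.

For each light instance $a$ in turn, one round forbids $a$ and $b_j$ from both being in $c_j$. Moving $a$ alone is feasible, while any repair that leaves $a$ in place moves both $b_j$ and $\bar b_j$. So the unique minimal modification moves $a$.

The last round of the phase forbids $b_j$ and an anchor of $c_j$ from both being in $c_j$. Moving $b_j$ and $\bar b_j$ is feasible, while any repair that leaves $b_j$ in place moves all four anchors. So the unique minimal modification moves the pair, and the conditions for phase $j+1$ hold.

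The total cost exceeds $m^2=\Omega(n^2)$, although $\mathrm{OPT}\le n$. ∎
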